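\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hspace{\fill}\rule{1.5ex}{1.5ex}\medskip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\one}{\mathbf 1}
\newcommand{\iu}{\mathrm i}
\newcommand{\A}{\mathcal A}

\begin{document}

\title{Sharp Worst-Case Convergence Time of Self-Synchronizing Networks with Constant Propagation Delays and Asymmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linearly coupled integrators with fixed nonnegative weights and constant, link-dependent delays. Scutari, Barbarossa and Pescosolido proved that the state derivatives synchronize exactly when the digraph is quasi-strongly connected, at a rate defined implicitly by a transcendental equation. We make their theorem quantitative. For every such network we bound the convergence time from above and from below by closed form expressions with absolute constants. We then determine the worst case. Among networks of any size with weighted in-degrees at most one, delays at most $\bar\tau$ and delay-free convergence time at most $\Theta\ge1$, the largest convergence time is of order $\Theta(1+\bar\tau)(1+\bar\tau^2\Theta)$. Delays of order one can therefore square the convergence time. Finally, for a fixed network with a positive delay in its root component, we find the exact asymptotics of the rate as the coupling gain $K$ grows, in terms of the shortest vector of an explicit lattice. The rate is of order $K^{-2}$ for commensurate cycle delays and is $K^{-2/m+o(1)}$ for almost all delays, where $m$ is the cycle rank of the root component.
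\end{abstract}

\section{Introduction and Motivations}

A sensor network without a fusion center can compute a decision statistic by running a consensus protocol \cite{OSM}. The nodes must keep transmitting until the protocol has settled, so its convergence time governs both the latency of the decision and the energy spent on it. Scutari, Barbarossa and Pescosolido \cite{SBP} studied a protocol in which the nodes agree on the \emph{derivative} of their states, over asymmetric links with inhomogeneous delays. Their main theorem says that agreement is reached if and only if the digraph is quasi-strongly connected, and gives the limit in closed form. It also says that convergence is exponential. The exponent, however, is only identified as the real part of a root of the characteristic equation, and is bounded in \cite{SBP} only when there are no delays.

Convergence under propagation delays is known in many other settings, including distributed delays \cite{Atay} and time-varying topologies \cite{Moreau,PC}. Explicit rate estimates were given in \cite{NO} for discrete-time protocols and in \cite{SB,CCP} for continuous-time ones. The recent paper \cite{CCP} treats arbitrary rooted digraphs and allows nonlinear couplings, link failures and time-varying delays. The contraction that it guarantees \cite[Prop.~3.6]{CCP} is exponentially small in the delay and in the depth of the digraph. A polynomial estimate appears in \cite{TR}, for doubly stochastic discrete-time protocols with fixed delays. It is quadratic in the delay, and it bounds the Poincar\'e constant of a lazy, reversibilized version of the delayed iteration. We shall see that no bound quadratic in the delay can hold for the system of \cite{SBP}.

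A different line of work deals with long delays. For a single long delay, the spectrum is described in \cite{LWY} and applied to networks in \cite{MMPY}; time scales cubic in the delay are familiar in that setting \cite{YG}. For several delays, stability is known to depend only on the total delays around cycles \cite{LPK}, and the greatest common divisor of the loops controls the synchronization of chaotic units \cite{Kanter}. To our knowledge, these works determine neither the worst-case cost of delays on a general digraph nor the rate of a given network with incommensurate delays.

Our contributions concern the scalar system of \cite{SBP}, on quasi-strongly connected digraphs, and are the following:
i) we bound the convergence time of every network on both sides by closed form quantities, with constants independent of the network size (Theorem~\ref{T1});
ii) we find, up to absolute constants, the largest convergence time compatible with given bounds on the degrees, the delays and the delay-free convergence time (Theorem~\ref{T2});
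iii) when the root component contains a positive delay, we give a formula for the rate that is asymptotically exact at high gain (Theorem~\ref{T3}).
Section~\ref{S2} sets up the model. Section~\ref{S3} states and discusses the results, Section~\ref{S4} works out two examples, and Section~\ref{S5} concludes. The proofs are in the appendices.

\section{Self-Synchronization and Its Speed}\label{S2}

\subsection{System Model}

There are $N\ge2$ nodes. Node $i$ holds a real number $g_i$, computed from its measurement, and its state obeys
\begin{equation}\label{sys}
\dot x_i(t)=g_i+\frac K{c_i}\sum_j a_{ij}\bigl(x_j(t-\tau_{ij})-x_i(t)\bigr),\qquad t>0 .
\end{equation}
The following conditions are assumed throughout.
\begin{description}
\item[a1] $K>0$, $c_i>0$, $a_{ij}\ge0$ and $a_{ii}=0$.
\item[a2] The delays $\tau_{ij}\ge0$ are constant and finite. The largest delay on a link is denoted by $\tau$.
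\item[a3] The initial conditions are continuous on $[-\tau,0]$.
\end{description}
The digraph $\mathscr G$ has a link $(i,j)$, directed from $j$ to $i$, whenever $a_{ij}>0$. It is quasi-strongly connected (QSC) if some node reaches all the others by directed paths. The nodes that do so form the \emph{root component} $R$. This set is strongly connected and receives no link from outside. The digraph is \emph{balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Put
\[
w_{ij}=Ka_{ij}/c_i,\qquad d_i=\sum_jw_{ij},\qquad d=\max_id_i,\qquad \mathbf L=\diag(d_i)-[w_{ij}].
\]
If $\mathscr G$ is QSC, zero is a simple eigenvalue of $\mathbf L$, with right eigenvector $\one$ and a left eigenvector $\gamma$ that is positive on $R$ and zero elsewhere \cite[Cor.~2 and Lemma~4]{SBP}. We normalize $\sum_i\gamma_i=1$.\footnote{Our $\mathbf L$ includes the factors $K/c_i$, so our $\gamma_i$ is proportional to the product $\gamma_ic_i$ of \cite{SBP}.}

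\subsection{Convergence Time and Convergence Rate}

System (\ref{sys}) \emph{globally synchronizes} if all the $\dot x_i(t)$ tend to a common limit that does not depend on the initial conditions. Write
\[
(\A z)_i(t)=\sum_jw_{ij}\bigl(z_j(t-\tau_{ij})-z_i(t)\bigr).
\]
A \emph{free solution} is a continuous function $z:[-\tau,\infty)\to\mathbb R^N$ with $\dot z=\A z$ for $t>0$. If $x$ solves (\ref{sys}), then $z(t)=\dot x(t+\tau)$ is a free solution. We write $\osc$ for the maximum minus the minimum of a vector or a function.

\begin{definition}
The \emph{spread} of a free solution is $S_z(t)=\osc\{z_i(u):1\le i\le N,\ t-\tau\le u\le t\}$. The \emph{convergence time} $T$ is the least $t\ge0$ such that $S_z(t)\le\frac12S_z(0)$ for every free solution. The convergence time of the same network with all delays set to zero is denoted by $T_0$. The \emph{convergence rate} is
\[
\rho=\inf\{-\re s:\ p(s)=0,\ s\ne0\},\qquad
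p(s)=\det\bigl(s\mathbf I+\diag(d_i)-[w_{ij}e^{-s\tau_{ij}}]\bigr).
\]
\end{definition}
The exponent $r$ of \cite[Theorem~1]{SBP} equals $-\rho$.

\section{Explicit Bounds on the Speed of Self-Synchronization}\label{S3}

Let $\mathscr G$ be QSC. We rescale each row of the Laplacian by the delay load of its node, setting
\[
b_i=1+\sum_jw_{ij}\tau_{ij},\qquad \beta=\sum_i\gamma_ib_i,\qquad
\mu_i=\frac{\gamma_ib_i}\beta,\qquad \widetilde{\mathbf L}=\diag(b_i)^{-1}\mathbf L .
\]
Then $\mu^T\widetilde{\mathbf L}=0$, and the matrix $\mathbf Z=(\widetilde{\mathbf L}+\one\mu^T)^{-1}$ exists. Define
\begin{equation}\label{HW}
H=\frac12\max_{i,k}\sum_j|Z_{ij}-Z_{kj}|,\qquad W=4\tau+30H,\qquad \nu=\sum_i\mu_ib_id_i .
\end{equation}
The number $H$ is Seneta's condition number \cite{Seneta} of the Markov generator $-\widetilde{\mathbf L}$.

\begin{theorem}\label{T1}
Under \textbf{a1}--\textbf{a3}, system (\ref{sys}) globally synchronizes for every $g$ if and only if $\mathscr G$ is QSC. In that case the limit is $\omega^\star=\gamma^Tg/\beta$, and
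\begin{equation}\label{main}
\frac W{124}\ \le\ T\ \le\ W+4\nu W^2 .
\end{equation}
Moreover $\rho\ge(\ln2)/T$ and, with $S_0=\osc\{\dot x_i(u):1\le i\le N,\ 0\le u\le\tau\}$,
\begin{equation}\label{err}
\|\dot x(t+\tau)-\omega^\star\one\|_\infty\le2^{-\lfloor t/T\rfloor}S_0\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{AB}.\end{proof}

The connectivity criterion and the value of $\omega^\star$ are due to \cite{SBP}. The new part is (\ref{main}), which makes (\ref{err}) an error bound valid at all times and free of unknown constants. If $R$ is a single node, then $\nu=0$, and (\ref{main}) determines $T$ up to an absolute factor. The quadratic term is needed in general, as we show next.

\subsection{Worst-case impact of propagation delays}

\begin{theorem}\label{T2}
Let $\bar d>0$, $\bar\tau\ge0$ and $\Theta\ge1/\bar d$. Consider all QSC networks, of any size, with $d\le\bar d$, $\tau\le\bar\tau$ and $T_0\le\Theta$, and put
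\[
F=\Theta\,(1+\bar d\bar\tau)\,(1+\bar d^{\,3}\bar\tau^2\Theta).
\]
There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item every network in this class satisfies $(\ln2)/\rho\le T\le CF$;
\item some strongly connected, balanced network in this class satisfies $T\ge(\ln2)/\rho\ge cF$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{AC}.\end{proof}

Take $\bar d=1$. Delays cost only a bounded factor in the worst case if and only if $\bar\tau=O(\Theta^{-1/2})$. For $\Theta^{-1/2}\le\bar\tau\le1$, the worst convergence time is of order $\bar\tau^2\Theta^2$. For $\bar\tau\ge1$, it is of order $\bar\tau^3\Theta^2$. The same orders hold for $1/\rho$, so the slowdown persists beyond the transient.

The extremal networks have many cycles of different lengths. Without delays, an oscillation returns along these cycles with different phases and is quickly damped. Suitable delays align the phases.

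We show in Appendix~\ref{AB} that
\begin{equation}\label{comp}
W\le4\tau+60(1+d\tau)T_0,\qquad \nu\le d(1+d\tau).
\end{equation}
Hence $W+4\nu W^2=O(F)$ when $\bar d\bar\tau\ge1$. In that range, the networks of part 2 attain the upper bound in (\ref{main}) up to an absolute factor.

\subsection{Asymptotic convergence rate at high gain}

Now fix $a_{ij}$, $c_i$ and $\tau_{ij}$, and let $K$ grow. The vector $\gamma$ does not depend on $K$. Let $\mathscr E$ be the set of links inside $R$, and let $m=|\mathscr E|-|R|+1$ be the cycle rank of $R$. Put $q_{ij}=a_{ij}/c_i$ and, for $\zeta\in\mathbb C^{\mathscr E}$,
\[
f(\zeta)=\sum_{(i,j)\in\mathscr E}\gamma_iq_{ij}\zeta_{ij},\qquad
\|\zeta\|^2=\sum_{(i,j)\in\mathscr E}\gamma_iq_{ij}|\zeta_{ij}|^2 .
\]
As verified in Appendix~\ref{AD}, $\mathbb R^{\mathscr E}$ is the direct sum of the space of \emph{gradients} $(\nabla v)_{ij}=v_j-v_i$ and the $m$-dimensional space
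\[
\mathcal H=\Bigl\{\zeta\in\mathbb R^{\mathscr E}:\ \sum_jq_{ij}\zeta_{ij}\text{ has the same value for all }i\in R\Bigr\}.
\]
Let $\Pi$ be the projection onto $\mathcal H$ along the gradients. Then $\Gamma=\Pi\,\mathbb Z^{\mathscr E}$ is a lattice of rank $m$. With $\boldsymbol\tau=(\tau_{ij})_{(i,j)\in\mathscr E}$, set $\hat\tau=\Pi\boldsymbol\tau$ and $\alpha=f(\boldsymbol\tau)$, so that $\beta=1+K\alpha$. Finally, define
\begin{equation}\label{lam}
G_K\xi=\xi-\frac{Kf(\xi)}{1+K\alpha}\,\hat\tau,\qquad
\lambda(K)=\min_{\xi\in\Gamma\setminus\{0\}}\|G_K\xi\| .
\end{equation}

\begin{theorem}\label{T3}
Let $\mathscr G$ be QSC, and let some link in $\mathscr E$ have a positive delay. As $K\to\infty$,
\begin{equation}\label{rate}
\rho=\frac{2\pi^2}{\alpha}\,\lambda(K)^2\bigl(1+O(\lambda(K))\bigr),\qquad
c_1K^{-1}\le\lambda(K)\le c_2K^{-1/m},
\end{equation}
where $c_1,c_2>0$ and the implied constant depend on the network and the delays. Furthermore:
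\begin{enumerate}
\item If the total delays of the directed cycles in $R$ are integer multiples of a common number, and $h$ is the largest such number, then
\[
\rho\sim\frac{2\pi^2\|\hat\tau\|^2}{\alpha^3h^2K^2}.
\]
\item For Lebesgue-almost every $\boldsymbol\tau\in(0,\infty)^{\mathscr E}$, we have $\rho=K^{-2/m+o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{AD}.\end{proof}

Without delays, $\rho$ is proportional to $K$. One positive delay in the root component is enough to make $\rho$ tend to zero instead.

The theorem also covers long delays. By a change of time scale, multiplying all the delays by $k$ has the same effect on $\rho$ as multiplying $K$ by $k$ and then dividing the rate by $k$. At fixed gain, the rate is thus of order $k^{-3}$ in case 1, and equals $k^{-1-2/m+o(1)}$ in case 2. A comparable role of Diophantine approximation is known for the zeros of Dirichlet polynomials \cite{LvF}.

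\subsection{How to remove the quadratic term}

For nonreversible Markov chains, time averages can settle much sooner than the chain itself \cite{LW,Chatterjee}. The same idea applies here, and it requires no change in what the nodes transmit.

\begin{corollary}\label{C1}
Let $\mathscr G$ be QSC, let $W'\ge W$, and put $(\mathcal My)(t)=\frac1{4W'}\int_{t-4W'}^ty(u)\,du$. For every node $i$ and integer $n\ge1$,
\[
|(\mathcal M^n\dot x_i)(t)-\omega^\star|\le2^{-n}S_0\qquad\text{for all }t\ge\tau+5nW' .
\]
\end{corollary}
\begin{proof}See Appendix~\ref{AB}.\end{proof}

\section{Examples}\label{S4}

\noindent\textbf{Example 1: Two nodes.} Let $w_{12}=w_{21}=K$ and $\tau_{12}=\tau_{21}=\tau>0$. Then $H=(1+K\tau)/(2K)$, $W=19\tau+15/K$ and $\nu=K(1+K\tau)$. Theorem~\ref{T1} gives $T=O((1+K\tau)^3/K)$. In Theorem~\ref{T3} we have $\alpha=\|\hat\tau\|=\tau$ and $h=2\tau$, so $\rho\sim\pi^2/(2K^2\tau^3)$. The two estimates agree in order at high gain.\medskip

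\noindent\textbf{Example 2: Three nodes on a line.} Join a central node to two others by bidirectional links, with delays $\tau_1,\tau_2>0$. Here $m=2$, and $\hat\tau$ is an invertible linear function of the cycle delays $(2\tau_1,2\tau_2)$. If $\tau_1/\tau_2$ is rational, the rate is of order $K^{-2}$. For almost every ratio it is $K^{-1+o(1)}$. An arbitrarily small displacement of one sensor can therefore change the high-gain exponent.

\section{Concluding remarks}\label{S5}

We have complemented the synchronization criterion of \cite{SBP} with explicit two-sided bounds on the convergence time, its exact worst-case order, and the high-gain asymptotics of the rate. The numerical constants have not been optimized. The proofs use scalar states, a fixed topology, nonnegative weights and constant delays. In particular, they do not cover the vector system of \cite{SBP} with non-diagonal gain matrices, which need not obey a maximum principle.

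\appendix

\section{Preliminary Results}\label{AA}

In this appendix $\mathscr G$ is QSC.

\subsection{The constant $H$}

If $(\widetilde{\mathbf L}+\one\mu^T)v=0$, multiplying by $\mu^T$ gives $\mu^Tv=0$. Then $\widetilde{\mathbf L}v=0$, so $v$ is constant and hence zero. Thus $\mathbf Z$ exists, and
\begin{equation}\label{Z}
\mathbf Z\one=\one,\qquad \mu^T\mathbf Z=\mu^T,\qquad
\mathbf Z\widetilde{\mathbf L}=\widetilde{\mathbf L}\mathbf Z=\mathbf I-\one\mu^T .
\end{equation}
The difference of two rows of $\mathbf Z$ has zero sum, so its largest inner product with a vector $u\in[0,1]^N$ is half its $\ell^1$ norm. Together with (\ref{Z}), this gives
\begin{equation}\label{Hvar}
H=\max\{\osc(\mathbf Zu):\osc u=1\}=\max\{\osc v:\osc(\widetilde{\mathbf L}v)=1\}>0 .
\end{equation}

\subsection{A maximum principle}

\begin{lemma}\label{Lmax}
Let $y$ be continuous on $[t_1-\tau,t_2]$, with $y\le0$ on $[t_1-\tau,t_1]$. Suppose that $\dot y_i\le(\A y)_i-k_iy_i$ on $(t_1,t_2]$ for all $i$, where $k_i\ge0$. Then $y\le0$ on $[t_1,t_2]$.
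\end{lemma}
\begin{proof}
Otherwise, for small $\varepsilon>0$, there is a first time $t>t_1$ at which $y_i(t)=\varepsilon(1+t-t_1)$ for some $i$. At that time $\dot y_i(t)\ge\varepsilon$. But $y_j(t-\tau_{ij})\le y_i(t)$ for every link $(i,j)$, so the hypothesis gives $\dot y_i(t)\le0$.
\end{proof}

Constants are free solutions. By the lemma, the intervals spanned by a free solution over the windows $[t-\tau,t]$ are therefore nested, and $S_z$ is nonincreasing. To bound $T$ from above, it suffices to consider free solutions with values in $[0,1]$.

\subsection{Existence of a quiet window}

The next lemma finds a time window during which most nodes move little. It uses the quadratic functional familiar from the passivity approach to delayed networks \cite{CS}.

\begin{lemma}\label{Lquiet}
Let $z$ be a free solution with values in $[0,1]$. Let $U>0$, $k_i\ge0$ and $\nu_k=\beta\sum_i\gamma_ik_i^2d_i$. There is an interval $I\subseteq[0,U+4\nu_kU^2]$ of length $U$ such that
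\[
\sum_i\gamma_ik_i\osc_Iz_i\le\tfrac14 .
\]
\end{lemma}
\begin{proof}
Put $y=z-\frac12\one$ and
\[
V(t)=\sum_i\gamma_iy_i(t)^2+\sum_{i,j}\gamma_iw_{ij}\int_{t-\tau_{ij}}^ty_j(u)^2du .
\]
Since $\gamma^T\mathbf L=0$, we have $\sum_{i,j}\gamma_iw_{ij}y_j(t)^2=\sum_{i,j}\gamma_iw_{ij}y_i(t)^2$. Therefore
\[
-\dot V(t)=D(t):=\sum_{i,j}\gamma_iw_{ij}\bigl(z_j(t-\tau_{ij})-z_i(t)\bigr)^2,
\]
and $\int_0^\infty D\le V(0)\le\beta/4$. Let $n=\lfloor4\nu_kU\rfloor+1$. One of the $n$ consecutive intervals $I$ of length $U$ in $[0,nU]$ has $\int_ID\le\beta/(4n)$. The equation $\dot z=\A z$ and the Cauchy--Schwarz inequality give $\sum_i\gamma_ik_i|\dot z_i|\le(\nu_kD/\beta)^{1/2}$. Hence
\[
\sum_i\gamma_ik_i\osc_Iz_i\le\int_I\Bigl(\frac{\nu_kD}\beta\Bigr)^{1/2}
\le\Bigl(\frac{\nu_kU}{4n}\Bigr)^{1/2}\le\frac14 .
\]
Finally, $nU\le U+4\nu_kU^2$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{AB}

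\subsection{Upper bound}

Let $\mathscr G$ be QSC. The key step is that a window which is quiet on average forces \emph{all} the nodes together, including those of small or zero weight.

\begin{lemma}\label{Lbar}
Let $z$ be a free solution with values in $[0,1]$, and let $I=[t_1,t_1+W]$ with $t_1\ge0$. If $\sum_i\mu_i\osc_Iz_i\le\frac14$, then $S_z(t_1+W)\le\frac12$.
\end{lemma}
\begin{proof}
Let $\overline z_i$ and $\underline z_i$ be the maximum and the minimum of $z_i$ on $I$. Put $\eta=1/(10H)$ and $\kappa=1/(\tau+10H)$. Let $v$ be the vector $\eta\mathbf Z\overline z$, shifted by a constant so that $\min_iv_i=\mu^T\overline z$. By (\ref{Z}) and (\ref{Hvar}),
\[
(\mathbf Lv)_i=\eta b_i(\overline z_i-\mu^T\overline z),\qquad
\mu^T\overline z\le v_i\le\mu^T\overline z+\tfrac1{10}.
\]
On $I$, the function $y=z-v$ therefore satisfies
\[
\dot y_i-(\A y)_i=-(\mathbf Lv)_i\le-\eta b_iy_i .
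\]
Next let $\varphi(t)=e^{-\kappa(t-t_1)}$. We have $e^u-1\le u/(1-u)$ for $0\le u<1$, and $\kappa/(1-\kappa\tau)=\eta$. Hence
\[
\dot\varphi-(\A(\varphi\one))_i=-\Bigl(\kappa+\sum_jw_{ij}(e^{\kappa\tau_{ij}}-1)\Bigr)\varphi\ge-\eta b_i\varphi .
\]
On $[t_1-\tau,t_1]$ we have $y_i\le1-\mu^T\overline z$ and $\varphi\ge1$. Lemma~\ref{Lmax}, with $k_i=\eta b_i$, thus applies to $y-(1-\mu^T\overline z)\varphi\one$. Since $W-\tau=3/\kappa$, it yields
\[
z_i(t)\le\mu^T\overline z+\tfrac1{10}+(1-\mu^T\overline z)e^{-3},\qquad t\in[t_1+W-\tau,\,t_1+W].
\]
The same argument for $\one-z$ gives $z_i(t)\ge\mu^T\underline z-\frac1{10}-(\mu^T\underline z)e^{-3}$ on this interval. Subtracting, we get $S_z(t_1+W)\le\frac14+\frac15+e^{-3}<\frac12$.
\end{proof}

Apply Lemma~\ref{Lquiet} with $U=W$ and $k_i=b_i/\beta$, so that $\gamma_ik_i=\mu_i$ and $\nu_k=\nu$. Lemma~\ref{Lbar} then gives $T\le W+4\nu W^2$.

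\subsection{Lower bound}

First, $T\ge\tau$. Otherwise, a nonconstant initial condition attaining both its extreme values in $(T-\tau,0]$ would have $S_z(T)=S_z(0)>0$.

By (\ref{Hvar}), there is $v$ with $\osc v=H$ such that $u=\widetilde{\mathbf L}v$ has $\osc u=1$. As $\mu^Tu=0$, the extreme entries of $u$ satisfy $u_-\le0\le u_+$. Let $z$ be the free solution equal to $v$ on $[-\tau,0]$, and put $y=v-z$. Then $\dot y_i-(\A y)_i=b_iu_i$. The function $\psi(t)=(t+\tau)\one$ is nonnegative on $[-\tau,0]$ and satisfies $\dot\psi_i-(\A\psi)_i=b_i$. By Lemma~\ref{Lmax}, $u_-\psi\le y\le u_+\psi$. Hence
\[
H=\osc v\le\osc y(T)+\osc z(T)\le T+\tau+H/2,
\]
that is,
\begin{equation}\label{HT}
H\le2(T+\tau).
\end{equation}
Since $\tau\le T$, we obtain $W\le124T$. This proves (\ref{main}).

To prove (\ref{comp}), let $H_0$ be the value of $H$ without delays. By (\ref{HT}), $H_0\le2T_0$. For every $v$, zero lies between the extreme entries of $\widetilde{\mathbf L}v$, and $1\le b_i\le1+d\tau$. So $\osc(\mathbf Lv)\le(1+d\tau)\osc(\widetilde{\mathbf L}v)$, and (\ref{Hvar}) gives $H\le(1+d\tau)H_0$. The bound on $\nu$ is immediate from (\ref{HW}).

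\subsection{Sufficiency and the synchronized state}

By time invariance, $S_z(t)\le2^{-\lfloor t/T\rfloor}S_z(0)$ for every free solution. The nested intervals spanned by $z$ thus shrink to a point $\omega$, and $\|z(t)-\omega\one\|_\infty\le S_z(t)$.

Take $z(t)=\dot x(t+\tau)$. From (\ref{sys}) and $\gamma^T\mathbf L=0$ we get, for $t>\tau$,
\[
\sum_i\gamma_i\dot x_i(t)+\sum_{i,j}\gamma_iw_{ij}\int_{t-\tau_{ij}}^t\dot x_j(u)\,du=\gamma^Tg .
\]
Letting $t\to\infty$ gives $\beta\omega=\gamma^Tg$, which proves (\ref{err}).

A root $s\ne0$ of $p$ yields a complex free solution $e^{st}v$ with $v\ne0$. Its real and imaginary parts converge with error $O(2^{-t/T})$. This forces $\re s\le-(\ln2)/T$, so $\rho\ge(\ln2)/T$.

\subsection{Necessity}

If $\mathscr G$ is not QSC, it has two distinct strongly connected components that receive no link from outside. Take $g_i=0$ and $x_i(t)=0$ on the first, and $g_i=b_i$ and $x_i(t)=t$ on the second. These functions satisfy (\ref{sys}) on their components and have different derivatives. This completes the proof of Theorem~\ref{T1}.

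\subsection{Proof of Corollary \ref{C1}}

Let $z$ be a free solution with values in $[0,1]$. Then $\mathcal Mz$ is a free solution started at time $4W'$, with values in $[0,1]$. Its derivative $(z(t)-z(t-4W'))/(4W')$ has entries of modulus at most $1/(4W')$. Lemma~\ref{Lbar} therefore applies on $[4W',4W'+W]$. By linearity, $S_{\mathcal Mz}(5W')\le\frac12S_z(0)$ for every free solution. Iterating gives $S_{\mathcal M^nz}(5nW')\le2^{-n}S_z(0)$. Since $\mathcal M^nz$ and $z$ have the same limit, the claim follows on taking $z(t)=\dot x(t+\tau)$.

\section{Proof of Theorem \ref{T2}}\label{AC}

By rescaling time, we may assume $\bar d=1$ and $\Theta\ge1$.

\subsection{Upper bound}

Theorem~\ref{T1} is not sharp enough for small delays, so we use a shorter quiet window. If $\tau=0$, then $T=T_0\le F$. Otherwise put $U=16\tau(1+4T_0)$, and let $z$ be a free solution with values in $[0,1]$. Apply Lemma~\ref{Lquiet} with $k_i=1$, for which $\nu_k\le1+\tau$. It gives an interval $I=[t_1,t_1+U]$ with
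\[
t_1+U\le U+4(1+\tau)U^2,\qquad \gamma^T(\overline z-\underline z)\le\tfrac14,
\]
where $\overline z_i$ and $\underline z_i$ are the extrema of $z_i$ on $I$. For $u\ge0$ and $\theta\in[t_1-\tau,t_1+U]$, define
\[
Y_i(u,\theta)=z_i(u+\theta)-(e^{-u\mathbf L}\overline z)_i-\frac{t_1+U-\theta+\tau u}U .
\]
The matrix $e^{-u\mathbf L}$ is stochastic, so $Y\le0$ for $\theta\le t_1$. Also $Y\le0$ for $u=0$ and $\theta\in I$. For $u>0$ and $\theta\in I$, direct computation gives
\[
\partial_uY_i(u,\theta)-\sum_jw_{ij}\bigl(Y_j(u,\theta-\tau_{ij})-Y_i(u,\theta)\bigr)
=\frac{\sum_jw_{ij}\tau_{ij}-\tau}U\le0 .
\]
It follows that $Y\le0$ everywhere. Indeed, otherwise for small $\varepsilon>0$ there is a first $u$ at which $\max_{i,\theta}Y_i(u,\theta)=\varepsilon(1+u)$. At a maximizing pair $(i,\theta)$ we would have $\partial_uY_i\ge\varepsilon$, whereas the last display gives $\partial_uY_i\le0$.

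Now take $u=4T_0$ and $\theta\in[t_1+U-\tau,t_1+U]$. The vector $e^{-u\mathbf L}\overline z$ has oscillation at most $\frac1{16}$ and $\gamma$-mean $\gamma^T\overline z$. Thus
\[
z_i(u+\theta)\le\gamma^T\overline z+\frac1{16}+\frac{\tau+4\tau T_0}U=\gamma^T\overline z+\frac18 .
\]
The same argument for $\one-z$ gives $z_i(u+\theta)\ge\gamma^T\underline z-\frac18$. So $S_z(t_1+U+4T_0)\le\frac12$. Since $U\le80\bar\tau\Theta$, we conclude that
\[
T\le4T_0+U+4(1+\tau)U^2\le25600\,F .
\]

\subsection{Lower bound}

Put $n=\max\{2,\lfloor\Theta/50\rfloor\}$, so that $n\ge\Theta/100$.

Suppose first that $\bar\tau^2\Theta<1$ or $n\bar\tau<8\pi$. In either case $\bar\tau<4\pi$ and $\bar\tau^2\Theta<3200\pi^2$, so $F=O(\Theta)$. Two nodes with $w_{12}=w_{21}=1/(2\Theta)$ and no delays have $T_0=\Theta\ln2$ and $\rho=1/\Theta$, which suffices.

From now on, $\bar\tau^2\Theta\ge1$ and $n\bar\tau\ge8\pi$. Let $J=\{n,\dots,3n-1\}$ if $\Theta\ge100$, and $J=\{2\}$ otherwise. Take a hub, labeled $0$, and for each $\ell\in J$ a directed cycle of length $\ell$ through the hub. The cycles are otherwise disjoint. Set $K=1$, $a_{ij}=1$ on all links, $c_0=|J|$, and $c_i=1$ for $i\ne0$. This network is strongly connected and balanced, and $d_i=1$ for all $i$.\medskip

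\noindent\textbf{Step 1: $T_0\le\Theta$.} If $J=\{2\}$, then $T_0=(\ln2)/2$. Otherwise write $\mathbf L=\mathbf I-\mathbf P$. The Markov chain with transition matrix $\mathbf P$ returns to the hub after a time uniform on $J$. So $u_k=(\mathbf P^k)_{00}$ satisfies
\[
u_k=\frac1{2n}\sum_{\ell\in J}u_{k-\ell}\quad(k\ge1),\qquad u_0=1,\qquad u_k=0\quad(k<0).
\]
For $n\le k<3n$, the sum contains $u_0$, so $u_k\ge1/(2n)$. For $3n\le k<4n$, it contains $u_n,\dots,u_{2n}$, so $u_k\ge1/(4n)$. By induction, $u_k\ge1/(4n)$ for all $k\ge n$.

From any node, the chain reaches the hub in fewer than $3n$ steps. Hence $(\mathbf P^k)_{i0}\ge1/(4n)$ for all $i$ and all $k\ge4n$. Visits to the hub are at least $n$ steps apart, so
\[
(\mathbf P^{5n})_{ij}\ge\sum_{k=0}^{n-1}(\mathbf P^{5n-k})_{i0}(\mathbf P^k)_{0j}\ge\frac1{4n}\sum_{k=0}^{n-1}(\mathbf P^k)_{0j}.
\]
All the rows of $\mathbf P^{5n}$ thus dominate a common vector of mass $\frac14$, and $\osc(\mathbf P^{5n}v)\le\frac34\osc v$. Consequently $\osc(\mathbf P^kv)\le\frac14\osc v$ for $k\ge25n$.

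The matrix $e^{-50n\mathbf L}$ is the average of $\mathbf P^k$ over a Poisson variable $k$ of mean $50n$. By Chebyshev's inequality, the event $k<25n$ has probability at most $\frac1{25}$. As $\frac14+\frac1{25}<\frac12$, we get $T_0\le50n\le\Theta$.\medskip

\noindent\textbf{Step 2: choice of the delays.} Give each link of the cycle of length $\ell$ the delay $\theta_\ell/\ell$. Look for a free solution $e^{st}v$ with $v_0=1$, and solve for $v$ along each cycle. The equation at the hub shows that $s\ne-1$ is a root of $p$ whenever
\begin{equation}\label{flower}
\frac1{|J|}\sum_{\ell\in J}(1+s)^{-\ell}e^{-s\theta_\ell}=1 .
\end{equation}
Let $\varepsilon=8\pi/(n\bar\tau)\le1$. Choose $\psi_\ell\in[2\pi,4\pi)$ with $\psi_\ell+\ell\arctan\varepsilon\in2\pi\mathbb Z$. For $\sigma\in[0,\frac12]$, set
\[
s=(1-\sigma)(1+\iu\varepsilon)-1,\qquad \theta_\ell=\frac{\psi_\ell}{(1-\sigma)\varepsilon}.
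\]
Then $s\ne0$ and $\re s=-\sigma$. Also $\ell\bar\tau/12\le n\bar\tau/4\le\theta_\ell\le n\bar\tau\le\ell\bar\tau$, so every delay is at most $\bar\tau$.

By the choice of $\psi_\ell$, all the terms in (\ref{flower}) are real and positive. The left side of (\ref{flower}) equals
\[
\Phi(\sigma)=\frac1{|J|}\sum_{\ell\in J}(1-\sigma)^{-\ell}(1+\varepsilon^2)^{-\ell/2}e^{\sigma\theta_\ell}
\ge\frac1{|J|}\sum_{\ell\in J}\exp\Bigl(\ell\Bigl[\sigma\Bigl(1+\frac{\bar\tau}{12}\Bigr)-\frac{\varepsilon^2}2\Bigr]\Bigr).
\]
The function $\Phi$ is continuous, $\Phi(0)<1$, and $\Phi(\sigma_1)\ge1$ for $\sigma_1=6\varepsilon^2/(12+\bar\tau)\le\frac12$. So $\Phi(\sigma)=1$ for some $\sigma\in(0,\sigma_1]$. With the corresponding delays,
\[
\rho\le\sigma_1\le\frac{384\pi^2}{n^2\bar\tau^2(1+\bar\tau)} .
\]
Since $n\ge\Theta/100$ and $F\le2(1+\bar\tau)\bar\tau^2\Theta^2$, part 2 follows.

\section{Proof of Theorem \ref{T3}}\label{AD}

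In this appendix, constants may depend on the network and the delays, but not on $K$. The hypothesis gives $\alpha>0$.

\subsection{The lattice}

Let $\mathbf L_R$ be the Laplacian of the weights $q_{ij}$ on $R$. Then $\sum_jq_{ij}(\nabla v)_{ij}=-(\mathbf L_Rv)_i$. The kernel of $\mathbf L_R$ consists of the constants. Its range consists of the vectors orthogonal to $\gamma$, and is complementary to the constants. Hence every $\zeta$ differs from an element of $\mathcal H$ by a unique gradient, and $\dim\mathcal H=m$. Also $f$ vanishes on gradients, so $f(\hat\tau)=\alpha$.

Fix a spanning tree of $R$. Modulo gradients, every real (respectively, integer) vector equals a real (respectively, integer) vector supported on the $m$ remaining links. The images under $\Pi$ of these $m$ coordinate vectors therefore form a basis of $\mathcal H$ and generate $\Gamma$. So $\Gamma$ is a lattice of rank $m$.

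On $\mathcal H$, the map $G_K$ has determinant $1-K\alpha/\beta=1/\beta$ and inverse $\xi\mapsto\xi+Kf(\xi)\hat\tau$. Minkowski's convex body theorem gives $\lambda(K)=O(K^{-1/m})$. The bound $\|G_K^{-1}\|=O(K)$ gives $\lambda(K)\ge c_1/K$.

\subsection{From short lattice vectors to roots}

Put $q_i=\sum_jq_{ij}$, and consider the matrix $\mathbf B(\zeta)=[q_{ij}e^{-\zeta_{ij}}]-\diag(q_i)$, indexed by $R$. The matrix defining $p(s)$ is block triangular, and its block on $R$ is $s\mathbf I-K\mathbf B(s\boldsymbol\tau)$. So $s$ is a root of $p$ whenever $s/K$ is an eigenvalue of $\mathbf B(s\boldsymbol\tau)$.

Adding an element of $2\pi\iu\,\mathbb Z^{\mathscr E}$ to $\zeta$ leaves $\mathbf B(\zeta)$ unchanged. Adding a complex gradient $\nabla v$ conjugates it by $\diag(e^{v_i})$; this is the spectral form of the time-shift transformation of \cite{LPK}. Thus $\mathbf B(s\boldsymbol\tau)$ is similar to $\mathbf B(s\hat\tau-2\pi\iu\xi)$ for every $\xi\in\Gamma$.

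Zero is a simple eigenvalue of $\mathbf B(0)$. For small $\zeta$, the matrix $\mathbf B(\zeta)$ therefore has exactly one eigenvalue $\Lambda(\zeta)$ near zero, and $\Lambda$ is analytic. The corresponding left eigenvector, normalized to unit sum, is $\gamma+O(\|\zeta\|)$. For $\zeta\in\mathcal H+\iu\mathcal H$, we have
\[
(\mathbf B(\zeta)\one)_i=-f(\zeta)+\tfrac12\sum_jq_{ij}\zeta_{ij}^2+O(\|\zeta\|^3).
\]
Multiplying by the left eigenvector gives
\[
\Lambda(\zeta)=-f(\zeta)+E(\zeta),\qquad
E(\zeta)=\tfrac12\sum_{(i,j)\in\mathscr E}\gamma_iq_{ij}\zeta_{ij}^2+O(\|\zeta\|^3).
\]

Given $\xi\in\Gamma$ and $s\in\mathbb C$, set
\[
\sigma=s-2\pi\iu\frac K\beta f(\xi),\qquad \theta=-2\pi G_K\xi,\qquad
\zeta=s\hat\tau-2\pi\iu\xi=\sigma\hat\tau+\iu\theta .
\]
Since $s/K+f(\zeta)=\beta\sigma/K$, the equation $s/K=\Lambda(\zeta)$ is equivalent to
\begin{equation}\label{fix}
\sigma=\frac K\beta\,E(\sigma\hat\tau+\iu\theta).
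\end{equation}
Here $K/\beta\le1/\alpha$, and $E$ vanishes to second order at zero. So there is $\varepsilon_0>0$, independent of $K$, with the following property. For $\|\theta\|\le\varepsilon_0$, the right side of (\ref{fix}) maps the disc $|\sigma|\le\varepsilon_0$ into itself, with Lipschitz constant at most $\frac12$. Its unique fixed point is $O(\|\theta\|^2)$. Substituting this estimate in (\ref{fix}) yields a root $s$ of $p$ with
\begin{equation}\label{res}
\Bigl|\re s+\frac K{2\beta}\|\theta\|^2\Bigr|\le C_0\frac K{2\beta}\|\theta\|^3 .
\end{equation}
Choose $\xi$ to attain the minimum in (\ref{lam}), and write $\lambda=\lambda(K)$. For large $K$ we obtain a nonzero root, and
\begin{equation}\label{up}
\rho\le\frac{2\pi^2K}\beta\lambda^2(1+2\pi C_0\lambda).
\end{equation}
In particular, $\rho\to0$.

\subsection{From slow roots to short lattice vectors}

We claim that, for all large $K$,
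\begin{equation}\label{low}
\rho\ge\frac{2\pi^2K}\beta\lambda^2(1-2\pi C_0\lambda).
\end{equation}
Every root $s$ of $p$ has a vector $v$ with $\|v\|_\infty=1$ and
\begin{equation}\label{null}
(s/K+q_i)v_i=\sum_jq_{ij}e^{-s\tau_{ij}}v_j,\qquad i=1,\dots,N .
\end{equation}
Taking $i$ with $|v_i|=1$ shows that $s/K$ is bounded when $\re s$ is bounded below. In particular, the infimum defining $\rho$ is attained.

Suppose that (\ref{low}) fails along a sequence $K_k\to\infty$. Take nonzero roots $s_k$ with $\re s_k=-\rho\to0$, and vectors $v^{(k)}$ as in (\ref{null}). After passing to a subsequence,
\[
s_k/K_k\to\iu y,\qquad v^{(k)}\to v,\qquad e^{-s_k\tau_{ij}}\to\chi_{ij},
\]
with $y$ real, $\|v\|_\infty=1$ and $|\chi_{ij}|=1$.

At a node with $|v_i|=1$, the limit of (\ref{null}) gives $|\iu y+q_i|\le q_i$. Hence $y=0$. Equality in the triangle inequality then gives $\chi_{ij}v_j=v_i$ whenever $q_{ij}>0$. So the set $\{i:|v_i|=1\}$ contains every node that reaches one of its members, and therefore contains $R$.

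Write $v_i=e^{\iu\phi_i}$ on $R$. Then $\chi_{ij}=e^{-\iu(\nabla\phi)_{ij}}$ on $\mathscr E$, so there are $n_k\in\mathbb Z^{\mathscr E}$ with $s_k\boldsymbol\tau-\iu\nabla\phi-2\pi\iu n_k\to0$. Applying $\Pi$, we get
\[
\zeta_k=s_k\hat\tau-2\pi\iu\xi_k\to0,\qquad \xi_k=\Pi n_k\in\Gamma .
\]
For large $k$, the restriction of $v^{(k)}$ to $R$ is nonzero, so $s_k/K_k$ is an eigenvalue of $\mathbf B(\zeta_k)$. It tends to zero, and so it equals $\Lambda(\zeta_k)$.

The associated $\sigma_k$ and $\theta_k$ thus satisfy (\ref{fix}). This forces $\sigma_k\to0$, and then $\theta_k\to0$. For large $k$, $\sigma_k$ is therefore the unique fixed point found above, and (\ref{res}) holds for $s_k$. Moreover $\xi_k\ne0$, since otherwise uniqueness would give $s_k=\sigma_k=0$. Hence $\|\theta_k\|\ge2\pi\lambda(K_k)$. The function $u^2(1-C_0u)$ is increasing for small $u>0$, so (\ref{res}) implies (\ref{low}) at $K_k$. This contradiction proves the claim.

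Finally, $K/\beta=\alpha^{-1}(1+O(1/K))$ and $1/K=O(\lambda)$. So (\ref{up}) and (\ref{low}) give (\ref{rate}).

\subsection{The two arithmetic cases}

Both cases use the identity $\dist(G_K\xi,\mathbb R\hat\tau)=\dist(\xi,\mathbb R\hat\tau)$.\medskip

\noindent\textbf{Case 1.} A vector $\xi\in\mathcal H$ lies in $\Gamma$ if and only if its sum along every directed cycle is an integer. The condition is necessary because gradients have zero cycle sums. Conversely, let $v_i$ be the sum of $\xi$ along a directed path from a fixed node of $R$ to $i$. By strong connectivity, $v_i$ is independent of the path modulo $\mathbb Z$. So $\xi+\nabla v\in\mathbb Z^{\mathscr E}$, and $\xi\in\Gamma$.

It follows that $\Gamma\cap\mathbb R\hat\tau=\mathbb Z\hat\tau/h$. Since the line $\mathbb R\hat\tau$ contains a nonzero lattice vector, the lattice points off this line are at distance bounded below from it. On the line, $G_K\hat\tau=\hat\tau/\beta$. Hence $\lambda(K)=\|\hat\tau\|/(h\beta)$ for large $K$, and (\ref{rate}) gives part 1.\medskip

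\noindent\textbf{Case 2.} If $m=1$, then $R$ is a single cycle and Case 1 applies. Let $m\ge2$, and fix $a>1/(m-1)$. For $\xi\in\Gamma\setminus\{0\}$, the unit vectors $e\in\mathcal H$ with $\dist(\xi,\mathbb Re)\le\|\xi\|^{-a}$ have spherical measure $O(\|\xi\|^{-(1+a)(m-1)})$. These measures are summable over $\Gamma\setminus\{0\}$, because $(1+a)(m-1)>m$. Also, almost no direction contains a nonzero lattice point. By the Borel--Cantelli lemma and the surjectivity of $\Pi$, for almost every $\boldsymbol\tau$ there is $c_3>0$ with
\[
\dist(\xi,\mathbb R\hat\tau)\ge c_3\|\xi\|^{-a}\qquad\text{for all }\xi\in\Gamma\setminus\{0\}.
\]
A minimizer $\xi$ in (\ref{lam}) satisfies $\dist(\xi,\mathbb R\hat\tau)\le\lambda$ and $\|\xi\|=O(K\lambda)$. Therefore $\lambda\ge c_4K^{-a/(1+a)}$ for some $c_4>0$. Let $a$ decrease to $1/(m-1)$ along a sequence, and recall that $\lambda=O(K^{-1/m})$. We obtain $\lambda=K^{-1/m+o(1)}$ for almost every $\boldsymbol\tau$, and (\ref{rate}) gives part 2.\hspace{\fill}\rule{1.5ex}{1.5ex}

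\begin{thebibliography}{99}\small

\bibitem{OSM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Automatic Control}, vol.~49, pp.~1520--1533, 2004.

\bibitem{SBP} G. Scutari, S. Barbarossa and L. Pescosolido, ``Distributed decision through self-synchronizing sensor networks in the presence of propagation delays and asymmetric channels,'' arXiv:0709.2410, 2007.

\bibitem{Atay} F. M. Atay, ``On the duality between consensus problems and Markov processes, with application to delay systems,'' \emph{Markov Processes and Related Fields}, vol.~22, pp.~537--553, 2016.

\bibitem{Moreau} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{PC} A. V. Proskurnikov and G. C. Calafiore, ``Delay robustness of consensus algorithms: Continuous-time theory,'' \emph{IEEE Trans. Automatic Control}, vol.~68, pp.~5301--5316, 2023.

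\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Convergence rate for consensus with delays,'' \emph{J. Global Optimization}, vol.~47, pp.~437--456, 2010.

\bibitem{SB} C. Somarakis and J. S. Baras, ``A fixed point theory approach to multi-agent consensus dynamics with delays,'' ISR Technical Report 2013-01, University of Maryland, 2013.

\bibitem{CCP} C. Cicolani, E. Continelli and C. Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{TR} K. I. Tsianos and M. G. Rabbat, ``The impact of communication delays on distributed consensus algorithms,'' arXiv:1207.5839, 2012.

\bibitem{LWY} M. Lichtner, M. Wolfrum and S. Yanchuk, ``The spectrum of delay differential equations with large delay,'' \emph{SIAM J. Mathematical Analysis}, vol.~43, pp.~788--802, 2011.

\bibitem{MMPY} D. M. N. Maia, E. E. N. Macau, T. Pereira and S. Yanchuk, ``Synchronization in networks with strongly delayed couplings,'' arXiv:1711.03422, 2017.

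\bibitem{YG} S. Yanchuk and G. Giacomelli, ``Spatio-temporal phenomena in complex systems with time delays,'' \emph{J. Physics A}, vol.~50, 103001, 2017.

\bibitem{LPK} L. L\"ucken, J. P. Pade and K. Knauer, ``Classification of coupled dynamical systems with multiple delays: Finding the minimal number of delays,'' \emph{SIAM J. Applied Dynamical Systems}, vol.~14, 2015.

\bibitem{Kanter} I. Kanter et al., ``Synchronization of unidirectional time delay chaotic networks and the greatest common divisor,'' \emph{EPL}, vol.~93, 60003, 2011.

\bibitem{Seneta} E. Seneta, ``Sensitivity of finite Markov chains under perturbation,'' \emph{Statistics and Probability Letters}, vol.~17, pp.~163--168, 1993.

\bibitem{LvF} M. L. Lapidus and M. van Frankenhuijsen, \emph{Fractal Geometry, Complex Dimensions and Zeta Functions}, Springer, 2006.

\bibitem{LW} L. Lov\'asz and P. Winkler, ``Mixing times,'' in \emph{Microsurveys in Discrete Probability}, DIMACS Series, vol.~41, AMS, 1998.

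\bibitem{Chatterjee} S. Chatterjee, ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876, 2023.

\bibitem{CS} N. Chopra and M. W. Spong, ``Passivity-based control of multi-agent systems,'' in \emph{Advances in Robot Control}, Springer, 2006.

\end{thebibliography}
\end{document}
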